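# How Long Feasible Policy Iteration Takes to Find the Feasible Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible policy iteration (FPI) solves safe reinforcement learning problems by enlarging a feasible region until it is maximal. Its convergence theorem gives the rate $\gamma^k$ for every feasibility function, which says little when the discount factor $\gamma$ is close to one. We bound the number of iterations needed to find the region in deterministic problems with $n$ states. With the cost value function, $O(n^3)$ iterations suffice for every $\gamma$. This is optimal up to a logarithm: we construct a two-action problem whose feasible region is still empty after $\Omega(n^3/\log n)$ iterations, however ties are broken. The worst case drops to $\Theta(n)$ with the constraint decay function and rises to $2^{\Omega(\sqrt n)}$ when violations are weighted by their size. Together with a new upper bound, the construction also shows that Howard's minimum mean cycle algorithm takes $\Theta(n^3/\log n)$ iterations in the worst case on graphs with 0/1 weights.

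## I. Introduction

A policy in safe reinforcement learning (RL) can be deployed only on its feasible region, the set of states from which it never violates a constraint. Yang et al. [1] introduced FPI, an extension of policy iteration [2] that grows this region monotonically. FPI represents the region by a feasibility function, lowers this function outside the region, and improves rewards inside it. While the region is empty, FPI has no safe state to offer and optimizes no reward.

The analysis in [1] treats all feasibility functions alike. They lead to the same final region, and their errors all decay as $\gamma^k$. This leaves two questions. Can the dependence on the horizon $H=1/(1-\gamma)$ be removed from the time needed to find the region? Does that time depend on the feasibility function?

We answer both. The following table gives the worst case over all discount factors.

| Feasibility function | Iterations to find the maximum feasible region |
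|---|---|
| Constraint decay function (CDF) | $\Theta(n)$ |
| Cost value function (CVF) | $\Omega(n^3/\log n)$ and $O(n^3)$ |
| CVF weighted by violation size | $2^{\Omega(\sqrt n)}$ |

The first row is an easy baseline, and the second is our main result. In fact, for every $\gamma$ we show that the CVF needs $n+\min\{H,n^3\}$ iterations in the worst case, up to a factor $O(\log n)$ in either direction.

A cycle of safe and unsafe states has one of only $O(n^2)$ possible violation rates. Our example makes FPI pass through a constant fraction of these rates in order, spending $\Theta(n/\log n)$ iterations on each. It does so by making the policy updates evaluate a circuit that computes the next Farey fraction. For undiscounted policy iteration, we prove that the lost logarithm is unavoidable. For the discounted CVF, this one factor remains open.

## II. Related Work

### A. Iteration complexity of policy iteration

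General upper bounds for policy iteration grow with the horizon [3]. For deterministic problems, quadratic lower bounds are due to Hansen and Zwick [4], with exponential weights, and to Asadi et al. [5], with weights of order $n^2$. Zhong and Ye [6] proved exponential lower bounds using $O(n)$-bit rewards. In the discounted case they also obtained $\exp(\Omega((n/\log n)^{1/4}))$ with rewards in $\{0,\dots,88\}$, a regime with a subexponential upper bound [7]. These results concern the time to reach an optimal policy. With small integer costs, we show that the feasible region is always found in cubic time.

For mean cost and integer weights bounded by $w_{\max}$, the known upper bound is $O(n^3w_{\max})$, recorded in [5] as a consequence of Zwick and Paterson [8]. We know of no earlier superlinear lower bound for mean cost with 0/1 weights. Section VI improves the upper bound in this case and matches it.

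### B. Lower bound techniques

Two cycles that encode bit strings and alternately overtake each other appear in [6]. Our delay lines descend from the deceleration lanes of Friedmann [9] and Fearnley [10]. Fearnley and Savani [11] made strategy improvement iterate a circuit in two-player games, and computing with arrival times is known as race logic [12]. The new difficulty is to do all this with one player, deterministic transitions and 0/1 costs, using only a constant factor more states than the cycles themselves. The random-subset count in Section VI is in the style of set-pair inequalities [13].

## III. Problem Formulation

### A. Markov decision process with state constraints

Consider a deterministic Markov decision process (MDP) with $n$ states, finitely many actions, dynamics $f$, and constraint function $h$. The states $f(x,u)$ are the *successors* of $x$, and they define a directed graph. Cycles are always simple. A state is *safe* if $h(x)\le0$, and a path or cycle is safe if all its states are.

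The feasible region $\mathrm X^\pi$ consists of the states whose trajectory under $\pi$ is safe. The maximum feasible region is $\mathrm X^*=\bigcup_\pi\mathrm X^\pi$.

### B. Feasibility functions and FPI

The CVF of a policy is
$$F^\pi(x_0)=\sum_{t\ge0}\gamma^tc(x_t),\qquad c(x)=\mathbf 1[h(x)>0].$$
The *weighted CVF* uses $c=\max\{h,0\}$ instead. The CDF is $\gamma^t$, where $t$ is the time of the first violation, and is zero if there is none. All three vanish exactly on $\mathrm X^\pi$ and are feasibility functions in the sense of [1]. The *mean* of a cycle is its average cost.

Let $\pi_0,\pi_1,\dots$ be the policies of FPI, and write $F_k=F^{\pi_k}$. For either CVF, we use only the following property of the update:
$$\pi_{k+1}\text{ moves every state to a successor with the least value of }F_k. \tag{1}$$
Outside $\mathrm X^{\pi_k}$ this is the update rule of FPI. Inside, FPI selects a successor with $F_k=0$, which is also minimal. For the CDF, (1) holds at safe states. Ties may be broken arbitrarily, and rewards play no further role.

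By the monotonic improvement theorem of [1], either CVF satisfies $F_{k+1}\le F_k$, and $F_{k+1}(x)\le c(x)+\gamma F_k(y)$ for every successor $y$ of $x$. Hence every walk $x_0,\dots,x_j$ satisfies
$$F_{k+j}(x_0)\le\sum_{t<j}\gamma^tc(x_t)+\gamma^jF_k(x_j). \tag{2}$$

### C. Identification time

**Definition III.1 (Identification time).** The identification time of a run is the least $k$ with $\mathrm X^{\pi_k}=\mathrm X^*$. We write $K_{\rm CVF}(n,\gamma)$ and $K_{\rm CDF}(n,\gamma)$ for its maximum over all runs on MDPs with at most $n$ states.

We first record what geometric convergence gives directly.

**Proposition III.1 (Baseline bounds).** We have $K_{\rm CDF}\le n$ and $K_{\rm CVF}\le n+\lceil H\ln H\rceil$. Both quantities are at least $\lfloor(n-2)/3\rfloor$.

*Proof.* Let $F^*=\min_\pi F^\pi$. The bound $\|F_k-F^*\|_\infty\le\gamma^k\|F_0-F^*\|_\infty$ of [1] shows that, on $\mathrm X^*$, the CDF is at most $\gamma^k$ and the CVF is at most $\gamma^kH$. A state outside $\mathrm X^{\pi_k}$ meets a violation within $n-1$ steps, so it has $F_k\ge\gamma^{n-1}$. The upper bounds follow.

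For the lower bound, take a chain $e_{2j}\to\dots\to e_0$ and states $x_0,\dots,x_j$. Both $e_0$ and $x_0$ are absorbing, and only $e_0$ is unsafe. For $i\ge1$, the state $x_i$ has successors $x_{i-1}$ and $e_{2i}$, and initially moves to $e_{2i}$. While $x_{i-1}$ moves to $e_{2i-2}$, its value $\gamma^{2i-1}F_k(e_0)$ exceeds that of $e_{2i}$. Thus $x_j$ becomes feasible no earlier than iteration $j$. ∎

## IV. A Discount-Independent Upper Bound

The upper bound rests on a count of cycles.

**Lemma IV.1 (Cycle count).** Suppose costs are 0 or 1. A list of cycles in which any two entries of equal mean are disjoint has at most $n(n+3)/2$ entries.

*Proof.* A cycle of mean $p/q$, in lowest terms, has at least $q$ states. So at most $\lfloor n/q\rfloor$ entries have this mean. Summing $\lfloor n/q\rfloor$ over reduced fractions in $[0,1]$ counts the integer pairs $0\le p'\le q'$ with $1\le q'\le n$. ∎

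We now show that FPI cannot return, after a long pause, to a cycle of the same mean through the same state.

**Theorem IV.1 (Cubic identification time).** For every $\gamma\in(0,1)$,
$$K_{\rm CVF}(n,\gamma)\le2n^3+6n^2+n.$$

*Proof.* Fix a state $x$ on a safe cycle. Applying (2) to complete laps of this cycle gives
$$F_{k+j}(x)\le\gamma^{j-n+1}F_k(x). \tag{3}$$
If $v$ lies on a cycle of $\pi_k$ with length $q$ and mean $\lambda$, then $F_k(v)=H\sum_{t<q}\gamma^tc(x_t)/\sum_{t<q}\gamma^t$, where $x_0=v$. Hence
$$\gamma^n\lambda H\le F_k(v)\le\gamma^{-n}\lambda H. \tag{4}$$

For $k=4ni$ with $0\le i\le n(n+3)/2$, list the cycle that $x$ reaches under $\pi_k$. By Lemma IV.1, two entries, at times $k<k'$, have equal means and share a state $v$. By (4), $F_k(v)\le\gamma^{-2n}F_{k'}(v)$.

Apply (2) to the path of $\pi_{k'}$ from $x$ to $v$, which has fewer than $n$ steps. This gives $F_{k+n}(x)\le\gamma^{-2n}F_{k'}(x)$. Since $k'-k-n\ge3n$, (3) yields
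$$F_{k'}(x)\le\gamma^{2n+1}F_{k+n}(x)\le\gamma F_{k'}(x).$$
Thus $F_{k'}(x)=0$, and $k'\le2n^3+6n^2$.

Every state of $\mathrm X^*$ has a safe path of fewer than $n$ steps to a safe cycle. By (2), it is feasible after $n$ further iterations. ∎

For integer costs in $\{0,\dots,w_{\max}\}$, the same proof gives $O(n^3w_{\max})$.

## V. Lower Bounds on Identification Time

Our MDP has two identical *sides*, each able to form many cycles indexed by bit strings. While one side holds its cycle, the other computes a string whose cycle is slightly better. Closing that cycle causes a sudden drop in value, which restarts the computation on the first side. The repeated drops also keep the only safe cycle from closing.

### A. Programs

We first specify the computation to be simulated.

**Definition V.1 (Program).** A program consists of the following.

1. Positive integers $m,d,\tau,Q$ with $d\ge m+2$, $\tau>3d$ and $Q\ge\max\{32m\tau,d^2\}$. We put
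$$\ell=2\tau-d,\qquad N=\tau+m(\ell+1)+2d\le Q/8.$$
2. *Words* $w_{t,\beta}$ for $1\le t\le m$ and $\beta\in\{0,1\}$. Each is a possibly empty sequence of costs in $[0,1]$, and their total length is at most $2Q$.
3. *Codes* $z^0,\dots,z^J\in\{0,1\}^m$, with $J\ge1$.
4. A circuit that maps $z^i$ to $z^{i+2}$ for $i\le J-2$. It has at most $Q$ two-input NOR gates, arranged in layers $1,\dots,d$, each gate reading the preceding layer. The input layer $0$ and the output layer $d$ are indexed by pairs $(t,\beta)$. They represent $z$ by the values $\mathbf 1[z_t\ne\beta]$.

The mean of a code is
$$\lambda(z)=\frac{N+\sum_t\operatorname{sum}(w_{t,z_t})}{N+\sum_t\operatorname{length}(w_{t,z_t})}.$$

Any Boolean circuit of size $S\ge m$ can be put in this layered form, with width $O(S)$ and any prescribed depth above a constant times $S$. Indeed, a layer containing every signal and its negation can be copied to the next layer using $\mathrm{NOR}(x,x)$. Two layers suffice to add a new NOR gate and its negation.

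### B. Potential and delay lines

In this section costs lie in $[0,1]$, and we set $h=c$. We assume $F_0\le H/2$, which will be verified for our initial policy. Then $F_k\le H/2$ for all $k$.

Omitting the iteration index, define the *potential*
$$D(x)=\log_\gamma\bigl(1-F(x)/H\bigr).$$
It increases with $F$, so by (1) every state selects a successor of least potential.

**Lemma V.1 (Potential steps).** If the current policy moves $x$ to $y$, then $|D(x)-D(y)|\le1$. If also $c(x)=1$, then $D(x)=D(y)+1$. Moreover, $dD/dF\ge1$ for $F\ge1$.

*Proof.* We have $H-F(x)=\gamma(H-F(y))+1-c(x)$. Since $H-F(y)\ge H/2$, we also have $(\gamma^{-1}-\gamma)(H-F(y))\ge1$. So $(H-F(x))/(H-F(y))$ lies in $[\gamma,\gamma^{-1}]$, and it equals $\gamma$ when $c(x)=1$. Finally, $\ln(1/\gamma)\le1/(H-1)$ gives $dD/dF\ge(H-1)/(H-F)$. ∎

Almost everything is built from one component.

**Definition V.2 (Line).** A line of length $j$ with *input* $x_0$ and *fallback* $\hat x$ consists of new states $x_1,\dots,x_j$ of cost 1. The successors of $x_i$ are $x_{i-1}$ and $\hat x$, and $x_j$ is the *output*.

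The line has *front* $\varphi\in\{0,\dots,j\}$ if $x_i$ moves to $x_{i-1}$ exactly for $i\le\varphi$. It is *open* if $\varphi=j$ and *closed* otherwise.

The output has potential $D(x_0)+j$ when the line is open and $D(\hat x)+1$ when it is closed.

**Lemma V.2 (Line dynamics).** A line with front $\varphi$ has a front $\varphi'\le\varphi+1$ in the next iteration. Moreover:

- If $D(\hat x)<D(x_0)$, then $\varphi'=0$, and we say that the line *resets*.
- If $D(x_0)+j\le D(\hat x)$, then $\varphi'=\min\{j,\varphi+1\}$, and we say that it *advances*.

*Proof.* For $i\ge\varphi+2$, we have $D(x_{i-1})=D(\hat x)+1$, so $x_i$ selects $\hat x$. For $i\le\varphi+1$, the state $x_i$ compares $D(\hat x)$ with $D(x_0)+i-1$, which is strictly increasing in $i$. All claims follow, however a tie is broken. ∎

### C. Construction

Fix a program. Each of the two sides has the following parts. All their states cost 1, except those that spell words.

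*1) Root and ruler.* A chain of $14Q$ states, the *ruler*, leads to the *root* $o$. *Mark* $j$ is the state $j$ steps before $o$, and mark 0 is $o$ itself. The root $o'$ and the ruler of the other side are called *foreign*.

*2) Timers.* A timer $(U,W,\theta)$ is a line of length $\theta$. Its input is the side's own mark $W-\theta$, and its fallback is the foreign mark $U$.

*3) Gates.* Put $\ell_j=2$ for $j<d$ and $\ell_d=\ell$. Define
$$L_d=L_{d-1}=13Q,\qquad L_{j-2}=L_{j-1}+\ell_j+1\quad(2\le j\le d),$$
$$U_1=L_0+\ell+4,\qquad U_j=L_{j-1}+2\quad(2\le j\le d).$$
Each gate of layer $j$ is a line of length $\ell_j$. Its input is the output of a timer $(U_j,L_j-\ell_j,2j)$ shared by the layer. Its fallback is a private *selector* state, whose successors are the outputs of the gate's two arguments.

*4) Memory and drivers.* The gates of layer $d$ are called *memory gates*. A chain of $L_0-L_d$ states leads to the output of memory gate $(t,\beta)$. The first state of this chain serves as output $(t,\beta)$ of layer 0.

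We also build a second copy of layer $d$, whose gates are called *drivers*. It differs only in using the timer $(U_d,5Q-\ell,2d)$. No gate reads a driver.

*5) Track.* Let $y_0$ be the output of a timer $(9Q,2d+1,2d+1)$. For each $(t,\beta)$, a chain with costs $w_{t,\beta}$ leads to $y_{t-1}$.

*Branch* $(t,\beta)$ is a line of length $\ell$. Its input is the first state of that chain, or $y_{t-1}$ if the word is empty. Its fallback is the output of driver $(t,\beta)$. The successors of the new state $y_t$ are the outputs of branches $(t,0)$ and $(t,1)$.

*6) Guard.* The guard is a line of length $\tau-2$ with input $y_m$. Its fallback is the foreign mark $14Q$. The successors of $o$ are $o'$ and the guard's output.

Since $U_1=13Q+2\ell+3d-1$, every timer satisfies $\theta\le W<U\le14Q$ and $\theta<\tau$.

Finally, we add a *ring* of zero-cost states $e_{\sigma,j}$, for $\sigma\in\{0,1\}$ and $1\le j\le\tau$. Write $e_{\sigma,0}=e_{1-\sigma,\tau}$. The successors of $e_{\sigma,j}$ are $e_{\sigma,j-1}$ and its *exit*, which is mark $2(\tau-j)$ of side $\sigma$. The ring is the only safe cycle.

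There are $O(Q+d^2+m\tau)=O(Q)$ states, each with at most two successors. We double their number by adding zero-cost states that lead directly to the ring. Then at least half of all states lie in $\mathrm X^*$.

### D. Theoretical analysis

We first study one side in isolation. The *level* of a state $x$ is $D(x)-D(o)$, and $\delta$ denotes the level of $o'$. Iterations are labeled cyclically by *phases* $s=1,\dots,2\tau$. The other side enters only through the condition
$$\delta=-1\ \ (s<\tau),\qquad\delta\ge1\ \ (\tau\le s<2\tau),\qquad\delta\le-28Q\ \ (s=2\tau). \tag{5}$$

**Definition V.3 (Settled side).** A side is settled for $z$ in phase $s\ge3d$ if the following hold.

1. All timers and all gates below layer $d$ are open.
2. Memory gate and driver $(t,\beta)$ are open if $\beta\ne z_t$, and have front $s-2d-1$ otherwise.
3. Each $y_t$, $t\ge1$, moves to branch $(t,z_t)$, which is open. The other branch has front between $s-3d$ and $s-2d-2$.
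4. The guard has front $\min\{s-1,\tau-2\}$.

The fronts specified in items 2 and 3 are below $\ell$, so those lines are closed.

In the next three lemmas, we start from a settled iteration and assume (5) at every iteration whose levels are used. A conclusion about a policy uses levels only from earlier iterations.

**Lemma V.3 (Level bounds).**

(a) A timer's output has level $U$ in phases $s\le\theta$. In later phases the timer is open and its output has level $W$.

(b) A gate of layer $j$, possibly a driver, has output level at least $L_{j-1}+2$ if it is closed or if $s\le2j$.

(c) A gate of layer $j$, possibly a driver, advances in every phase $s>2j$.

(d) From any state of the track, the policy reaches $y_0$ or a driver's output within $3Q$ steps. The level changes by at most $3Q$ on the way.

*Proof.* A timer advances when $s<2\tau$, because $W\le U+\delta$. It resets when $s=2\tau$, because $U+\delta<0$. Its front is therefore $\min\{s-1,\theta\}$. While it is closed, $\delta=-1$, which proves (a).

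We claim that every output of layer $j\ge0$, other than a driver's, has level at least $L_j$. Otherwise, take a violating output of least level. By (a), it does not belong to an open gate. If it belongs to a closed gate, the selected argument has level smaller by 2 and also violates the claim, since $L_{j-1}\ge L_j$. If it belongs to layer 0, its memory gate violates the claim at a smaller level. Both cases contradict minimality.

The claim proves (b) for closed gates, and (a) proves it for open gates. For (c), the input level plus the length is at most $L_j$, whereas the selector has level at least $L_{j-1}+1$. Part (d) follows from $m(\ell+1)+2Q\le3Q$ and Lemma V.1. ∎

A settled side keeps its code until the end of the period.

**Lemma V.4 (Holding a code).** In a settled phase, all gates and branches advance and every $y_t$, $t\ge1$, keeps its choice. If $s<2\tau$, the side is settled for the same code in phase $s+1$. If $s=2\tau$, the guard resets.

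*Proof.* Gates advance by Lemma V.3(c). The level of $y_0$ is $2d+1\le Q$. Hence all $y_t$, all branch inputs and all open branch outputs have levels in $[-3Q,4Q]$.

Every driver has output level at least $5Q$. Since $\ell\le Q$, all branches advance, and each $y_t$ prefers its open branch. The guard's fallback has level at least $14Q-1$ if $s<2\tau$, so the guard advances. If $s=2\tau$, that level is at most $-14Q$, so the guard resets. ∎

At the start of the next period, the side evaluates the circuit and adopts the result.

**Lemma V.5 (Computing the next code).** Suppose a side is settled for $z$ in phase $2\tau$, and the circuit maps $z$ to $z'$. Then the side is settled for $z'$ in phase $3d$ of the next period.

*Proof.* By Lemma V.4, the following hold in phase 1:

- The gates below layer $d$ are open.
- Each gate of layer $d$ is open or has front $\ell-d$.
- Every branch has front at least $\ell-2d+1$.
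- Every $y_t$, $t\ge1$, moves to an open branch.

*Step 1: reading the memory.* In phases $s\le2d-2$, Lemma V.3(b) puts the arguments of layer $d$ at level at least $L_{d-2}+2=U_d+\ell+1$. So layer $d$ advances in these phases. Its closed gates remain closed in phases 1 and 2, and are open in phase $d+1$.

In phases 1 and 2, an open memory gate has output level $U_d+\ell$, and a closed one has output level at least $U_d+\ell+3$. Now add $L_0-L_d$. Output $(t,\beta)$ of layer 0 has level $U_1-2$ if $z_t\ne\beta$, and at least $U_1+1$ otherwise.

*Step 2: evaluating the circuit.* Give each gate its Boolean value on input $z$. We prove by induction on $j$ that the arguments of layer $j$ satisfy
$$\begin{aligned}&\text{value }1:\quad\text{level}=U_j-2&&\text{in phases }2j-1,\ 2j;\\&\text{value }0:\quad\text{level}\ge U_j+\ell_j-1&&\text{in phases }1,\dots,2j.\end{aligned} \tag{6}$$
Step 1 is the case $j=1$. Assume (6), and consider a gate of layer $j$.

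Suppose both arguments are 0. Then the selector has level at least $U_j+\ell_j$ through phase $2j$. Together with Lemma V.3(c), this shows that the gate advances in every phase. It is therefore open from phase $2j+1$ on. Its output then has level $L_j$, or $5Q$ for a driver.

Suppose some argument is 1. By (6) for phase $2j-1$, the selector moves to such an argument in phase $2j$. Its level is then $U_j-1$, while the gate's input has level $U_j$. The gate resets and has front 0 in phase $2j+1$, after which it advances. It is closed in phases $2j+1$ and $2j+2$. By Lemma V.3(b), its output level is at least $L_{j-1}+2$ through phase $2j+2$.

For $j<d$, we have $L_j=U_{j+1}-2$ and $L_{j-1}+2=U_{j+1}+\ell_{j+1}+1$. This completes the induction. The two cases also give items 1 and 2 of Definition V.3 for $z'$.

*Step 3: selecting the branches.* Call branch $(t,z'_t)$ *wanted* and the other branch *unwanted*. By Step 2 and Lemma V.3(b):

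- All drivers have output level above $13Q$ through phase $2d$.
- Drivers of wanted branches stay above $13Q$ afterwards.
- Drivers of unwanted branches have output level $5Q$ from phase $2d+1$ on.

Through phase $2d+1$, the level of $y_0$ is $9Q$. Suppose that in a phase $s\le2d$ every $y_t$ moves to an open branch. Then branch inputs and open branch outputs have levels in $[6Q,12Q]$. All branches advance, and every $y_t$ again selects an open branch. By induction this situation lasts through phase $2d+1$, and by then all branches are open.

In phase $2d+1$, the unwanted branches reset because $5Q<6Q$, while the wanted branches stay open. In each later phase $s$, the unwanted branches have front at most $s-2d-2$, so they are closed.

From phase $2d+2$ on, $y_0$ has level at most $Q$. While the wanted branches are open, a path in the track ends at $y_0$ or at a driver's output of level $5Q$. All track levels are then at most $8Q$, so the wanted branches remain open.

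If in such a phase $y_1,\dots,y_{t-1}$ use wanted branches, then the wanted branch of $y_t$ has output level at most $4Q$. The unwanted one has output level $5Q+1$. By induction, $y_t$ uses its wanted branch from phase $2d+2+t$ on. Since $2d+2+m\le3d$, item 3 holds.

Finally, the guard has front 0 in phase 1. Its input level never exceeds $12Q$, and its fallback has level $14Q-1$. It advances throughout, which gives item 4. ∎

It remains to show that each side supplies condition (5) to the other, and that the ring never closes.

**Theorem V.1 (Simulation).** There is an absolute constant $C_0$ with the following property. Suppose that a program satisfies
$$\lambda(z^0)\le\tfrac13,\qquad H\bigl(\lambda(z^i)-\lambda(z^{i+1})\bigr)\ge C_0Q\quad(0\le i<J). \tag{7}$$
Then its MDP has an initial policy from which every run obeying (1) has $\mathrm X^{\pi_k}=\emptyset$ for all $k\le(J-1)\tau$.

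*Proof.* Suppose a side is settled for $z^i$, its guard is open, and its root moves to the guard. The root then lies on a cycle made of the words $w_{t,z^i_t}$ and
$$1+(\tau-2)+m(\ell+1)+(2d+1)=N$$
further states of cost 1. This cycle has mean $\lambda(z^i)$ and length at most $3Q$.

Let $v_i$ be the value of $F$ at the root of this cycle. The partial sums of $c-\lambda(z^i)$ along the cycle are at most $3Q$ in absolute value. Summation by parts gives $|v_i-H\lambda(z^i)|\le3Q$. For large $C_0$, we obtain $v_i-v_{i+1}\ge28Q$.

We prove the following statement for $1\le i\le J$.

> $(A_i)$ At iteration $(i-1)\tau$, side $i\bmod2$ is settled for $z^i$ in phase $\tau$. The other side is settled for $z^{i-1}$ in phase $2\tau$. Both roots move to their guards.

*Initial policy.* Choose $\pi_0$ to satisfy $(A_1)$, with arbitrary choices at selectors and with every ring state taking its exit. Every state then reaches a root, so $F_0\le H/3+O(Q)$. Since (7) implies $H\ge3C_0Q$, we have $F_0\le H/2$ for large $C_0$.

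*Inductive step.* Assume $(A_i)$ with $i<J$, and put $k=(i-1)\tau$. Let $o^+$ and $o^-$ be the roots with codes $z^i$ and $z^{i-1}$. Both have $F\ge1$, so Lemma V.1 gives
$$D(o^-)-D(o^+)\ge28Q. \tag{8}$$
Thus (5) holds on both sides at iteration $k$.

When a root moves to its guard, the guard's output has level $-1$. Hence $o^-$ switches to $o^+$, while $o^+$ keeps its choice. As long as $o^-$ moves to $o^+$, the side of $o^-$ has $\delta=-1$ and the side of $o^+$ has $\delta=1$. So $o^+$ continues to keep its choice.

The guard of $o^-$ resets at iteration $k$. By Lemma V.2, it is closed at iterations $k+1,\dots,k+\tau-2$, with output level $14Q$. Therefore $o^-$ moves to $o^+$ through iteration $k+\tau-1$, and (5) holds on both sides up to that iteration.

Lemmas V.4 and V.5 now apply. At iterations $k+\tau-1$ and $k+\tau$, the side of $o^+$ is settled for $z^i$ and the side of $o^-$ is settled for $z^{i+1}$.

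At iteration $k+\tau-1$, the guard of $o^-$ is open. The policy leads from its output $\eta$ to $o^-$ along the cycle of $z^{i+1}$, of length $q$, say. Since $F(o^-)>F(o^+)=v_i>v_{i+1}$,
$$1+\gamma F(\eta)=(1-\gamma^q)v_{i+1}+\gamma^qF(o^-)<F(o^-)=1+\gamma F(o^+). \tag{9}$$
So $o^-$ switches to $\eta$, which proves $(A_{i+1})$.

*The ring.* Let $\sigma=i\bmod2$. We show that $e_{\sigma,j}$ takes its exit at iteration $k+j$, for $0\le j\le\tau$. The case $j=0$ is the initial condition if $i=1$, and otherwise it is the case $j=\tau$ of the preceding round.

The exit of $e_{\sigma,0}$ is $o^-$. By (8), at iteration $k$,
$$D(e_{\sigma,0})\ge D(o^-)-1>D(o^+)+2(\tau-1),$$
so $e_{\sigma,1}$ selects its exit. If $e_{\sigma,j}$ takes its exit and $1\le j<\tau$, then
$$D(e_{\sigma,j})\ge D(o^+)+2(\tau-j)-1>D(o^+)+2(\tau-j-1),$$
so $e_{\sigma,j+1}$ selects its exit. Thus no policy up to iteration $(J-1)\tau$ contains a safe cycle, and all their feasible regions are empty. ∎

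### E. Two programs

The first program enumerates Farey fractions.

**Theorem V.2 (Identification time of the CVF).** Let $n\ge5$, $\gamma\in(0,1)$ and $M=\min\{H,n^3\}$. There are absolute constants $C_1,C_2>0$ such that
$$C_1\Bigl(n+\frac M{\log n}\Bigr)\le K_{\rm CVF}(n,\gamma)\le C_2\min\{n^3,\ n+M\log n\}.$$
For $M$ above an absolute constant, there is a two-action MDP with at most $n$ states, at least half of them in $\mathrm X^*$, and an initial policy such that the feasible region stays empty for $\Omega(M/\log M)$ iterations under every tie-breaking rule.

*Proof.* The upper bound and the linear lower bound follow from Proposition III.1 and Theorem IV.1. It remains to prove the last sentence.

Take $Q=2^\mu$ large, $m=2\mu$ and $\tau=\lfloor Q/(32m)\rfloor$. All words $w_{t,0}$ are empty. For $t\le\mu$, let $w_{t,1}$ consist of $2^{t-1}$ ones and let $w_{\mu+t,1}$ consist of $2^{t-1}$ zeros. A code is then a pair of integers $a_1,a_0\in[0,Q)$, with mean $(N+a_1)/(N+a_1+a_0)$. All costs are 0 or 1.

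List the fractions in $[1/4,1/3]$ with denominator at most $Q$ in decreasing order. Consecutive ones differ by at least $Q^{-2}$. There are $\Omega(Q^2)$ of them, because the $\Omega(Q^2)$ coprime pairs $1\le u,v\le Q/7$ give distinct fractions $(u+v)/(3u+4v)$.

Let $p/q$ be the $i$th fraction in lowest terms, and let $\kappa=\lfloor Q/q\rfloor$. Then $\kappa q>Q/2$, so $\kappa p>Q/8\ge N$. Hence
$$z^i=\bigl(\kappa p-N,\ \kappa(q-p)\bigr)$$
is a code of mean $p/q$.

The next smaller fraction $p'/q'$ is determined by $pq'-p'q=1$ and $Q-q<q'\le Q$ [14, Ch. III]. The extended Euclidean algorithm therefore computes $z^{i+2}$ from $(z^i,N)$ in time polynomial in $\mu$. This gives a circuit of size $\mu^{O(1)}$, with a bound independent of $N$. We may thus fix a sufficient depth $d=\mu^{O(1)}$ first, and then hardwire the resulting $N$. For large $\mu$, all requirements of Definition V.1 hold.

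Condition (7) holds when $H\ge C_0Q^3$. Choose the largest $Q$ for which this is true and the MDP has at most $n$ states. Then $Q^3=\Theta(M)$, and Theorem V.1 gives $(J-1)\tau=\Omega(Q^3/\log Q)$ iterations. ∎

This example also limits the rate $\gamma^k$ of [1]. Throughout the run above, a ring state that takes its exit has $F_k\ge\gamma(H/4-3Q)\ge H/5$ and $F^*=0$, while the initial error is at most $H/2$. So on an MDP with only $O(H^{1/3})$ states, two fifths of the error can survive for $\Omega(H/\log H)$ iterations.

When violations have real sizes, cycle means are no longer confined to Farey fractions, and a binary counter suffices.

**Theorem V.3 (Identification time of the weighted CVF).** For all large $n$ and all $\gamma$ sufficiently close to one, there is a two-action MDP with at most $n$ states on which FPI with the weighted CVF has an empty feasible region for $2^{\Omega(\sqrt n)}$ iterations.

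*Proof.* Let $w_{t,\beta}$ be the single cost $\beta2^{t-m-1}$, and append $Q/2$ zeros to both words with $t=1$. Reading $z$ as an integer,
$$\lambda(z)=\frac{N+2^{-m}z}{N+m+Q/2}\le\frac13.$$
Take $z^i=2^m-1-i$ for $0\le i<2^m$. Subtracting 2 needs a layered circuit of depth $d=O(m)$ and size $O(m^2)$. We may therefore take $\tau=3d+1$ and an even $Q=\Theta(m^2)$. Condition (7) holds for $H\ge C_0Q^22^m$. Theorem V.1 gives at least $2^m-2$ iterations on $O(m^2)$ states. ∎

## VI. The Undiscounted Counterpart

We now show that the construction is optimal up to a constant for Howard's minimum mean cycle algorithm.

### A. Howard's algorithm

We use the formulation of [5], with minimization. The graph has $n$ states and edge weights $w\in\{0,1\}$. Under a policy, the *gain* $g(x)$ is the mean of the cycle that $x$ reaches. The *bias* $b(x)$ is the sum of $w-g(x)$ along the path from $x$ to the *head* of that cycle, its state of least index.

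In each iteration, every state $x$ selects an edge $(x,y)$ that lexicographically minimizes
$$\bigl(g(y),\ w(x,y)-g(y)+b(y)\bigr), \tag{10}$$
keeping its current edge in a tie. The algorithm stops when no state switches.

We need two standard facts.

- **(P1)** A cycle of $\pi_{k+1}$ that is not a cycle of $\pi_k$ has mean below $g_k(v)$ at each of its states $v$.
- **(P2)** The pair $(g_k,b_k)(x)$ is lexicographically nonincreasing in $k$, and decreases strictly when $x$ switches.

To see them, note that on each edge $(x,y)$ of $\pi_{k+1}$, the pair (10) under $\pi_k$ is at most $(g_k,b_k)(x)$, strictly so on new edges. Thus $g_k$ is constant around a cycle of $\pi_{k+1}$, and summing gives (P1). If $g_{k+1}(x)$ is not below $g_k(x)$, then $x$ reaches an old cycle along a path of constant $g_k$. Summing along this path gives (P2).

By (P2) and induction, every walk $x_0,\dots,x_j$ satisfies the analogue of (2):
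$$(g_{k+j},b_{k+j})(x_0)\le\Bigl(g_k(x_j),\ b_k(x_j)+\sum_{t<j}\bigl(w(x_t,x_{t+1})-g_k(x_j)\bigr)\Bigr). \tag{11}$$

### B. Theoretical analysis

The logarithm is saved because few cycles can last long.

**Lemma VI.1 (Durable cycles).** A run contains at most $n(n+3)/2$ distinct cycles. For each integer $u\ge2$, at most $u4^{n/u}$ of them belong to more than $2u$ policies.

*Proof.* By (P1) and (P2), a newly created cycle has smaller mean than every earlier cycle that it meets. Hence no cycle reappears, and distinct cycles of equal mean are disjoint. Lemma IV.1 gives the first claim.

Call a cycle *durable* if it belongs to $\pi_k,\dots,\pi_{k+2u}$ for some $k$. Let $C$ be durable with mean $\lambda_C$. Its gains and biases are constant during this period. By (11), every walk of length at most $2u$ from $v\in C$ to $v'\in C$ satisfies
$$\sum(w-\lambda_C)\ge b_k(v)-b_k(v').$$
So any cycle that splits into such walks has mean at least $\lambda_C$.

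Cut each durable cycle into consecutive blocks of $u$ states, with at most one shorter block. Form a random set $S$ by including each state of the graph independently with probability $1/u$. Let $\mathcal E_C$ be the event that $S$ consists of exactly one state from each block of $C$. Then
$$\Pr(\mathcal E_C)\ge u^{-1}(1-1/u)^n\ge u^{-1}4^{-n/u}.$$

Suppose $\mathcal E_C$ and $\mathcal E_{C'}$ both occur. Then $S$ splits $C'$ into walks of length at most $2u$ between states of $C$, so $\lambda_{C'}\ge\lambda_C$. By symmetry the means are equal. The cycles meet, so $C=C'$. The events are therefore disjoint, which proves the second claim. ∎

**Theorem VI.1 (Exact order for 0/1 weights).** The worst-case number of iterations of Howard's algorithm on $n$-state graphs with 0/1 weights is $\Theta(n^3/\log n)$. The lower bound holds with out-degree at most two.

*Proof.* *Upper bound.* Fix a cycle $Z$ of the graph and a state $x\in Z$. Suppose that at iterations $k<k'$, the state $x$ reaches the same cycle $C$, and $\lambda_C>\lambda_Z$. Applying (11) to the path of $\pi_{k'}$ from $x$ to the head of $C$ gives
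$$(g_{k+n},b_{k+n})(x)\le(g_{k'},b_{k'})(x). \tag{12}$$
If $k'\ge k+2n$, then $g_{k+n}(x)=\lambda_C$. Applying (11) to one lap of $Z$ then gives a strict decrease at $x$ between iterations $k+n$ and $k+2n$. This contradicts (12) and (P2). Hence each $C$ accounts for at most $2n$ iterations with $g_k(x)>\lambda_Z$.

Take $u=\lceil4n/\log_2n\rceil$, so that $4^{n/u}\le\sqrt n$. By Lemma VI.1, the number of iterations with $g_k(x)>\lambda_Z$ is at most
$$2u\cdot\frac{n(n+3)}2+2n\cdot u\sqrt n=O(n^3/\log n).$$

This bound holds for every $Z$ and $x\in Z$. By (11), all gains are optimal after $n$ further iterations, say at iteration $k$. By (P1), no cycle is created afterwards. The derivation of (12) then applies to every state with $k'=k+n+1$. By (P2), no state switches at iteration $k+n$, and the algorithm stops.

*Lower bound.* Use the MDP and initial policy of Theorem V.2, and give each edge the cost of its starting state. All gains are at most $1/3$ throughout the run. Replace the potential by
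$$D(x)=\Gamma g(x)+\frac{b(x)}{1-g(x)}.$$
For sufficiently large $\Gamma$, minimizing (10) is the same as selecting a successor of least potential.

Along a policy edge $(x,y)$, we have $D(x)-D(y)=(c(x)-g(x))/(1-g(x))$. This lies in $[-1,1]$ and equals 1 when $c(x)=1$. Lemmas V.2–V.5 use only these properties of the potential, so they still hold.

In the proof of Theorem V.1, only (8) and (9) need new justification. Inequality (8) holds for large $\Gamma$, because the two roots have different gains. In place of (9), note that $\eta$ and $o^+$ have the same gain and
$$b(\eta)-b(o^+)=q\bigl(\lambda(z^{i+1})-\lambda(z^i)\bigr)<0.$$
The run therefore lasts at least $(J-1)\tau=\Omega(n^3/\log n)$ iterations. ∎

## VII. Conclusion

Feasibility functions that share one geometric convergence bound can need linear, nearly cubic, or superpolynomial time to find the feasible region. For the CVF, the horizon can be removed from the bound at a cubic price, and the exponent three is optimal. The CDF is therefore the best of the three choices in the worst case. Our examples rely on long horizons and specially chosen initial policies, so they do not describe typical runs. The undiscounted worst case is $\Theta(n^3/\log n)$, and closing the logarithmic gap for the discounted CVF remains open.
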